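\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\qb}{\overline{q}}
\begin{document}

\title{Tight Bounds on Coordination Time in Dense Device-to-Device Networks with Few Channels and Interchangeable Time Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dense Device-to-Device network, $N$ links share $K$ channels through frames of $\lceil N/K\rceil$ time slots, and each link can use one time-frequency block per frame. Boyarski, Wang and Leshem coordinate such a network by a carrier-sensing auction with an $O(N^3)$ iteration bound. We determine how far any protocol can shorten this phase. We assume fixed numbers of channels and service levels, and anonymous links that know their own mean service levels, which do not depend on the time slot. With contention windows of $w$ mini-slots, an expected loss of $\eps$ per link, for small $\eps\ge 1/N$, takes
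\[
\Theta\left(1+\frac{\log(1/\eps)}{\log(w+\log(1/\eps))}\right)
\]
frames, whatever the size of the network. Exact optimality takes $\Theta(\log N/\log\log N)$ frames for all windows from one mini-slot to polylogarithmic length. For a fixed number $t$ of frames, the shortest window that achieves it has length $N^{1/t+o(1)}$. The lower bounds rest on a switching lemma for adaptive contention. They hold even for identical links with unlimited bid resolution and packet length.
\end{abstract}

\section{Introduction}
When Device-to-Device (D2D) links outnumber the channels, they must share time as well as frequency. Boyarski, Wang and Leshem~\cite{bwl} study this regime under two design constraints. The frame is as short as possible, so almost every resource block must be filled. Also, to save energy and radio hardware, a link senses or transmits on only one block per frame.

Their links learn the Quality of Service (QoS) of the blocks and then coordinate through an auction. For a fixed set of QoS levels, their analysis allows $O(N^3)$ auction iterations with contention windows of expected length $O(\log N)$ \cite[Lemmas 5 and 6]{bwl}. Their practical protocol instead gives coordination a short, fixed part of each epoch. This leaves open what a short coordination phase can achieve, by an auction or by any other method.

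Counting bits does not settle the question. The choice of a block conveys $\log N$ bits, and one idle mini-slot tells a listener something about every other link. We show that the obstacle is a different one. To fill a frame, the schedule must respond to small changes in the set of active links, and after a few frames of carrier sensing it cannot yet do so. The resulting lower bound is tight when channels and QoS levels are few and time slots are interchangeable.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:protocol} describes the protocols that attain the bound. Section~\ref{sec:analysis} states and proves the main theorem. Section~\ref{sec:fixed} applies it to epochs of fixed length, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}
We first review distributed allocation, then the tools from parallel computation that we use, and then state what is new.

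\subsection{Distributed Allocation and Symmetry Breaking}
The auction of~\cite{bwl} extends those of~\cite{nl,zbln}. Collision-free schedules can also be reached by random retrials, as in musical chairs~\cite{rss} and reservation-based ALOHA~\cite{dester}. Error exponents for assigning roles to identical users are studied in~\cite{zcy}. In parallel load balancing, Lenzen and Wattenhofer~\cite{lw} prove a $\log^*N$ bound for unlabeled bins and reach load three in constant time with labeled bins. Our blocks are labeled, but their load must be one.

Chlebus, De Marco and Talo~\cite{cdt} give distinct names in $\{1,\ldots,N\}$ to anonymous shared-memory processors in $O(\log N)$ expected steps. They also state an $\Omega(\log N)$ lower bound. Our Lemma~\ref{lem:short} goes below that order. Shared memory can imitate carrier sensing with small error, so the two statements appear to conflict. We do not use their bound, and we prove the lemma in full.

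Huang et al.~\cite{hrvz} show that constant-factor approximate matching needs $\Omega(N^2)$ bits when $N$ parties each hold one row and talk to a coordinator. A coordinator can simulate a carrier-sensing frame with $O(N(w+\log N))$ bits. Hence, with short windows, nearly linearly many frames are needed if the mean QoS varies arbitrarily across time slots, which~\cite{bwl} permits. Our upper bounds therefore assume interchangeable slots. Our lower bound needs no differences in QoS at all.

\subsection{Parallel Computation and Switching Lemmas}
Beame and H{\aa}stad~\cite{bh} used the switching lemma~\cite{h86} to prove an $\Omega(\log N/\log\log N)$ bound for parity on concurrent-write machines. Their method is the starting point of our converse. Chaudhuri~\cite{chaudhuri} proved lower bounds for deterministic approximate compaction.

To remove the dependence on $N$, we simplify many functions at once while revealing a few extra variables. This idea is due to Impagliazzo, Matthews and Paturi~\cite{imp} and H{\aa}stad~\cite{h14}. Our proof uses Razborov's encoding method~\cite{razborov}. Our protocols borrow from fast prefix sums~\cite{cv} and hypercube load balancing~\cite{plaxton}.

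\subsection{Contribution and Novelty}
\begin{enumerate}
\item We prove a lower bound on the fraction of unserved links for every protocol that uses one block per frame. It does not weaken as $N$ grows.
\item We prove a switching lemma for adaptively chosen sequences of contentions. Its cost is linear in the window length, which yields the exact exponent in $N^{1/t+o(1)}$.
\item For fixed numbers of channels and QoS levels and interchangeable slots, we match the bound at every window length. With one mini-slot per block, a link finds its place in an optimal schedule after hearing $O(\log N/\log\log N)$ bits, fewer than the address of that place contains.
\end{enumerate}

\section{System Model}
\label{sec:model}
There are $N$ synchronized links and $K$ channels. A frame has $M=\lceil N/K\rceil$ time slots, and hence $KM$ blocks, whose labels are common knowledge. Logarithms are to base two.

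In a coordination frame, every block carries a window of $w\ge1$ mini-slots. Each link tunes to at most one block per frame, and in each mini-slot it transmits or listens. Its choices may depend on all it has observed. We use two kinds of feedback.
\begin{itemize}
\item \emph{Basic feedback.} A listener learns whether the mini-slot was busy. A transmitter learns whether it was alone, as it does through the acknowledgments in~\cite{bwl}.
\item \emph{Ideal feedback.} A transmission is a packet of any length with a real-valued priority. Every link on the block receives the two packets of highest priority, or all packets if there are fewer. Ties follow a fixed order of the devices.
\end{itemize}
Ideal feedback determines basic feedback, and one ideal mini-slot finds the highest bid exactly. Thus an auction iteration of~\cite{bwl}, with its notification slot, takes two ideal frames with $w=1$. Our protocols use basic feedback, while our lower bounds allow ideal feedback.

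After $t$ frames, each link commits to a block or abstains. It is \emph{served} if it is the only link committed to its block, and \emph{unserved} otherwise. Link $n$ has mean QoS $q_{n,k}\in\{0,\Delta,\ldots,L\Delta\}$ on every block of channel $k$, and $\qb=L\Delta>0$. We call $(q_{n,k})_k$ its \emph{type}. The welfare $W$ is the total mean QoS of the served links, and $W^*$ is its maximum.

The links are anonymous. They run the same program with independent coins, knowing the parameters and their own types. Under basic feedback, let $t_\eps$ be the least $t$ for which some protocol achieves
\[
\mathbb{E}W\ge W^*-\eps N\qb
\]
for every QoS matrix. Let $t_{\rm opt}$ be the least $t$ for which some protocol achieves $\Pr(W=W^*)\ge1/2$ for every QoS matrix.

\section{Protocol Structure for Fast Coordination}
\label{sec:protocol}
A \emph{group} consists of $M'$ time slots, hence $G=KM'$ blocks, and $n$ links that use only these blocks. It is \emph{admissible} if $G-M'/2\le n\le G$. Its links know $G$ but need not know $n$. We describe two protocols that allocate an admissible group optimally. Section~\ref{sec:mainproof} divides the network into groups.

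Put $\lambda=\lceil\log G\rceil$. Throughout, $G$ is sufficiently large, and constants in $O(\cdot)$ may depend on $K$ and $L$. In particular, there are $O(1)$ types. The \emph{census} of a set of links is its vector of type counts. Links are \emph{ranked} if those of each type hold distinct consecutive numbers starting at zero. If a random step fails, the links still stay within their group's blocks or abstain.

\subsection{Long Contention Windows}
\label{sec:long}
Fix an integer $D\ge\lambda$. Each link draws one of $\lceil G/D\rceil$ \emph{bins} uniformly, and a tag of $4\lambda$ random bits.

In the first frame, each bin meets on its own block and lists the strings $(1,\text{tag},\text{type})$ of its members. It does so by $6D$ bitwise maximum searches. In a search, the unlisted links transmit on their ones and withdraw when they hear a transmission on a zero. All members then know the census of the bin and their ranks.

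The bins are the leaves of a $D$-ary tree, and each later frame handles one level. The links below a node meet on one block. The children announce their censuses in turn, with all members of a child transmitting the same bits. An empty child is silent, which announces zero. Each link adds the counts of its type in the earlier children to its rank.

At the root, every link knows the census of the group. All links compute the same optimal allocation, and each takes the block assigned to its type and rank.

\subsection{Windows of One Mini-Slot}
\label{sec:short}
With $w=1$, a link has no time to read even one global count. Instead, the links jointly evaluate a circuit, and each reads a few of its outputs.

Put $b=\lceil\lambda^{1/3}\rceil$ and $B=2^b$, and choose $J=2^d$ with $G/(2B)<J\le G/B$. The protocol has two stages.

\subsubsection{Channel selection}
Each link draws a uniform bin $u\in\{0,\ldots,J-1\}$. Each bin ranks its members and takes its census. A circuit computes the total number $n_\theta$ of links of each type $\theta$, and the number $o_{u,\theta}$ of them in bins before $u$. It also computes nonnegative integer quotas $y_{\theta,k}$ of maximum welfare subject to
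\[
\sum_k y_{\theta,k}=n_\theta,\qquad \sum_\theta y_{\theta,k}\le M'.
\]
Its outputs are the numbers $Z_{u,\theta,k}=\sum_{k'\le k}y_{\theta,k'}-o_{u,\theta}$, clipped to $[0,4B]$. A link of type $\theta$ and rank $z$ in bin $u$ reads its $K$ numbers and selects the least $k$ with $z<Z_{u,\theta,k}$.

\subsubsection{Slot selection}
Each channel now has $J$ new bins, and types are ignored. Every link draws a uniform bin of its channel. For one channel, let $x_u$ be the load of bin $u$ and $s_u=x_0+\cdots+x_{u-1}$. For $0\le i\le d$, put $v=2^i\lfloor u/2^i\rfloor$ and
\begin{equation}
x_u^{(i)}=\big|\{j: s_v\le j<s_{v+2^i},\ j\equiv u \!\!\pmod{2^i}\}\big|.
\label{eq:loads}
\end{equation}
The bins rank their members, and a circuit computes
\[
\phi_{u,i}=\max\{0,\,x_u^{(i-1)}-x_u^{(i)}\},\qquad 1\le i\le d.
\]
The link of rank $z$ in bin $u$ sets $i=1+(z\bmod d)$ and reads only $\phi_{u,i}$. If $\lfloor z/d\rfloor<\phi_{u,i}$, it moves to bin $u\oplus2^{i-1}$, where $\oplus$ is bitwise exclusive or. Finally, the bins rank their members again, and the link of rank $z$ in bin $u$ commits to slot $u+zJ$.

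\section{Analysis of the Coordination Time}
\label{sec:analysis}
We state the main result first. Define
\[
\psi(\eps,w)=1+\frac{\log(1/\eps)}{\log(w+\log(1/\eps))}.
\]

\begin{theorem}[Main Theorem]
\label{thm:main}
Fix $K$ and $L$ in the model of Section~\ref{sec:model}. There is $\eps_0>0$ such that the following hold for $N\ge1/\eps_0$, with constants independent of $N$, $w$ and $\eps$.
\begin{enumerate}
\item[(a)] For all $w\ge1$ and $1/N\le\eps\le\eps_0$, we have $t_\eps=\Theta(\psi(\eps,w))$.
\item[(b)] For all $w\ge1$, we have $t_{\rm opt}=\Theta(\psi(1/N,w))$.
\item[(c)] For fixed $t\ge1$ and $N\to\infty$, the least $w$ with $t_{\rm opt}\le t$ is $\Omega\big((N/\log^2N)^{1/t}\big)$ and $O(N^{1/t}\log N)$.
\end{enumerate}
The lower bounds also hold under ideal feedback, even when every QoS value equals $\qb$.
\end{theorem}

The proof has two parts. We first bound the number of unserved links under any protocol. We then analyze the protocols of Section~\ref{sec:protocol}.

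\subsection{Frames Needed by Any Protocol}
We prove the converse in a setting that gives the protocol more help. There are $N-\nu$ \emph{resident} devices, which are always active, and $2\nu$ \emph{candidates}, of which a uniformly random set of $\nu$ is active. Devices may have identifiers, different programs, shared coins and any prior knowledge. They may also sample the channels while coordinating. We require only that all these data be independent of the choice of active candidates.

Identical anonymous links are the special case $\nu=N$: draw $2N$ independent coin sequences and use a random half.

\begin{theorem}
\label{thm:converse}
Let $1\le\nu\le N$, let $K$ be arbitrary, and let $U$ be an integer with $\max\{1,KM-N\}\le U\le N$. Put $\kappa=\lceil2\log(N/U)\rceil+8$. If
\begin{equation}
\nu\ge4000\,\kappa U\,\big(400(2w+1+\kappa)\big)^t,
\label{eq:cond}
\end{equation}
then every $t$-frame protocol with ideal feedback satisfies
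\begin{equation}
\Pr(\text{at most $U$ links are unserved})\le\frac{(2\nu+1)(2t+3)}{2^{U}}.
\label{eq:prob}
\end{equation}
\end{theorem}

The proof finds more than $2U$ absent devices that could all be switched on without changing the set of unserved links. This is impossible in a nearly full frame.

We describe contention by the following objects. A \emph{$\kappa$-term} is a consistent conjunction of at most $\kappa$ Boolean variables or their negations. A \emph{$(\kappa,r)$-program} takes at most $r$ steps. At each step it chooses a finite ordered list of $\kappa$-terms, depending on the earlier answers. It learns the first satisfied term in the list, or that there is none. Its output is a function of the answers.

\begin{lemma}[Switching lemma]
\label{lem:switch}
Let $f_1,\ldots,f_F$ be $(\kappa,r)$-programs on independent uniform bits. Let $\ell,h\ge1$ be integers and
\[
0<p\le\frac1{100\kappa(1+r/\ell)}.
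\]
Keep each bit hidden independently with probability $p$, and reveal the rest. There is a rule for revealing further bits, depending only on what has been revealed, with the following property. Except with probability
\[
\big(4(1+F/h)\,4^{-\ell}\big)^h,
\]
it reveals at most $(h-1)(\ell+\kappa)$ further bits, after which every $f_j$ has a decision tree of depth less than $\ell$ on the hidden bits.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:switch}.
\end{IEEEproof}

Fix all coins, channel samples and prior knowledge. Let $X\in\{0,1\}^{2\nu}$ indicate the active candidates. We run the protocol for every $X$, extending its rules arbitrarily to feedback that could not arise with $N$ links. The \emph{state} of a device is its feedback history, or ``absent'' if it is inactive. States are functions of $X$.

\begin{lemma}
\label{lem:frame}
Suppose that some bits of $X$ are fixed, and that before a frame every state has a decision tree of depth at most $\kappa$ on the other bits. Then every state after the frame is computed by a $(\kappa,2w+1)$-program.
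\end{lemma}
\begin{IEEEproof}
Each leaf of a tree is a $\kappa$-term. The first list consists of the leaves of the device's own tree. The answer gives its old state and the block $a$ to which it tunes. If it tunes to no block, we are done.

Suppose the feedback of the earlier mini-slots on $a$ is known. A device on $a$ hears no other block in this frame. Its old state and that feedback therefore determine its action in the next mini-slot. List, over all devices, the leaves at which the device transmits on $a$ in this mini-slot, in order of priority. The first satisfied term gives the first packet. Deleting that device's leaves and asking again gives the second packet. Thus each mini-slot costs two steps.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Take $X$ uniform on $\{0,1\}^{2\nu}$. We condition on its weight at the end. We reveal bits using only earlier revelations and independent coins, so the hidden bits always remain independent and uniform.

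\emph{Step 1: Simplifying the states.} Put
\[
p=\frac1{100(2w+1+\kappa)},\qquad m_i=2\nu(p/4)^i.
\]
By~\eqref{eq:cond}, $m_i\ge8000\kappa U$ for $i\le t$. We maintain that after frame $i$ at least $m_i$ bits are hidden and every state has a decision tree of depth at most $\kappa$. This holds for $i=0$.

For frame $i\ge1$, apply Lemma~\ref{lem:switch} to the $F\le2N$ programs of Lemma~\ref{lem:frame}, with $\ell=\kappa$ and $h=\lceil U/\kappa\rceil$. Since $\kappa\ge8$,
\[
4(1+F/h)\le12\kappa N/U\le12\kappa\,2^{(\kappa-8)/2}\le2^\kappa.
\]
The rule therefore fails with probability at most $2^{-\kappa h}\le2^{-U}$. Otherwise it reveals fewer than $2U$ further bits.

The number of bits kept hidden by the random choice is binomial with mean at least $4m_i$. By the Chernoff bound, it is below $2m_i$ with probability at most $e^{-m_i/2}\le2^{-U}$. As $2m_i-2U\ge m_i$, the invariant is preserved except with probability $2\cdot2^{-U}$.

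\emph{Step 2: Fixing the unserved links.} Let $g(X)$ list the unserved active devices in increasing order of index, stopping after $U+1$ of them. A device is unserved exactly when one of the following terms holds:
\begin{itemize}
\item a leaf at which it is active and abstains;
\item the conjunction of one of its leaves and a leaf of another device, at which both commit to the same block.
\end{itemize}
To find the next unserved device, list these terms for the devices after the last one found, in order of index. Hence $g$ is a $(2\kappa,U+1)$-program.

Apply Lemma~\ref{lem:switch} to $g$ with $F=h=1$, $\ell=U+1$ and hiding probability $1/(400\kappa)$. Except with probability $2\cdot4^{-U}\le2^{-U}$, the function $g$ has a tree of depth at most $U$, with no further bits revealed. The number of hidden bits has mean at least $20U$, so it is at least $10U$ except with probability $e^{-20U/8}$.

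Evaluate the tree on $X$. At least $9U$ bits remain hidden, and $g$ does not depend on them. By Hoeffding's inequality, more than a quarter of them are zero except with probability $e^{-9U/8}$.

\emph{Step 3: Overfilling the frame.} The exceptional events have total probability at most $(2t+3)2^{-U}$. Suppose none occurs, and that $X$ has $N$ active links, at most $U$ of them unserved. Then $g(X)$ is the complete list of unserved links.

Set all hidden bits to one. This adds more than $2U$ links and leaves that list unchanged. More than $N+U\ge KM$ links are now served, which exceeds the number of blocks.

Thus the event that $X$ has weight $\nu$ and at most $U$ links are unserved has probability at most $(2t+3)2^{-U}$. The weight equals $\nu$ with probability at least $1/(2\nu+1)$. Conditioning on it and averaging over the fixed data gives~\eqref{eq:prob}.
\end{IEEEproof}

\subsection{Frames Used by the Proposed Protocols}

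\begin{lemma}
\label{lem:long}
If $D\ge\lambda$ and $D^t\ge G$, the protocol of Section~\ref{sec:long} allocates an admissible group optimally in $t$ frames with $w=O(D\lambda)$, with probability at least $1-1/G$.
\end{lemma}
\begin{IEEEproof}
Two tags coincide with probability at most $G^{-2}$. A bin has mean load at most $D$, so its load exceeds $6D$ with probability at most $2^{-6D}\le G^{-6}$. If neither event occurs anywhere, all censuses and ranks are correct. There are at most $D^{t-1}$ bins, so $t-1$ further frames reach the root. Each window carries $O(D)$ strings of $O(\lambda)$ bits.
\end{IEEEproof}

For $w=1$ we need two subroutines. Both may use $O(G)$ blocks, because a frame on $O(G)$ blocks can be spread over $O(1)$ actual frames.

\begin{lemma}
\label{lem:rank}
Suppose the links of a group lie in $O(J)$ bins, each with at most $4B$ members. In $O(\lambda^{2/3})$ frames with $w=1$, every link learns its rank and the census of its bin, except with probability $O(G^{-2})$.
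\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
\end{IEEEproof}

Circuits below have NOT gates and unbounded fan-in OR gates. Their size is the number of wires, including one wire for each output.

\begin{lemma}
\label{lem:circuit}
(i) All prefix sums of $J$ nonnegative integers with total at most $G$ are computed by a circuit of size $J\,2^{O(\lambda^{1/4})}$ and depth $O(\lambda/\log\lambda)$.

(ii) Suppose an admissible group is divided into bins of at least $\lambda^2$ links. Each bin supplies $O(b)$ input bits, known to all its members, to a fixed circuit of size at most $G/\lambda^2$ and depth $H$. In $O(H+b)$ frames with $w=1$, every link can learn $O(b)$ output bits of its choice, except with probability $O(G^{-2})$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:circuit}.
\end{IEEEproof}

\begin{lemma}
\label{lem:short}
The protocol of Section~\ref{sec:short} allocates an admissible group optimally in $O(\lambda/\log\lambda)$ frames with $w=1$, with probability at least $1-1/G$.
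\end{lemma}
\begin{IEEEproof}
Any feasible quotas put at least $n-(K-1)M'\ge M'/2$ links on each channel. In both stages, the mean load of a bin therefore lies between $B/(2K)$ and $2B$. By the Chernoff bound, all loads are within $4\sqrt{B\lambda}$ of their means except with probability $O(G^{-2})$. Since $B$ grows faster than every power of $\lambda$, the load conditions of Lemmas~\ref{lem:rank} and~\ref{lem:circuit} hold.

\emph{Correctness.} In the first stage, the numbers $o_{u,\theta}+z$ enumerate the links of type $\theta$. Exactly $y_{\theta,k}$ of them select channel $k$.

Consider a channel selected by $n'\le M'$ links. For $u'=u\oplus2^{i-1}$,
\[
x_u^{(i)}+x_{u'}^{(i)}=x_u^{(i-1)}+x_{u'}^{(i-1)},
\]
because both sides count the integers in $[s_v,s_{v+2^i})$ that are congruent to $u$ modulo $2^{i-1}$. The transfers with index $i$ thus change the load of $u$ by $x_u^{(i)}-x_u^{(i-1)}$.

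Each $x_u^{(i)}$ is within one of an average of initial loads. Hence $\phi_{u,i}=O(\sqrt{B\lambda})$, which is less than $\lfloor x_u/d\rfloor$. Every transfer can therefore be made by original members of the bin, as prescribed. Since $x_u^{(0)}=x_u$, the final load is $x_u^{(d)}$. By~\eqref{eq:loads}, the slots $u+zJ$ are exactly $0,\ldots,n'-1$. All links are served, and the welfare is optimal.

\emph{Time.} The quotas solve a transportation problem of constant dimension. By total unimodularity, each of its $O(1)$ basic solutions is a fixed integer linear function of $(n_\theta)_\theta$ and $M'$. The best feasible one is found with $O(1)$ additions and comparisons.

Given the quotas and prefix sums, each $Z_{u,\theta,k}$ and $\phi_{u,i}$ takes $O(1)$ additions, shifts and comparisons of $O(\lambda)$-bit numbers. Each such operation has size $\lambda^{O(1)}$ and depth $O(\log\lambda)$. By Lemma~\ref{lem:circuit}(i), both circuits have depth $O(\lambda/\log\lambda)$ and size
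\[
J\,2^{O(\lambda^{1/4})}\le G\,2^{O(\lambda^{1/4})-\lambda^{1/3}}\le G/\lambda^2.
\]
Each link reads $O(b)$ output bits. The three rankings and two evaluations take $O(\lambda/\log\lambda)$ frames and fail with total probability $O(G^{-2})$.
\end{IEEEproof}

\subsection{Proof of the Main Theorem}
\label{sec:mainproof}
\emph{Lower bounds.} Let every QoS value be $\qb$, so that $(W^*-W)/\qb$ is the number of unserved links. For (a), take $\nu=N$ and $U=\lceil\max\{2\eps N,\sqrt N\}\rceil$. For small $\eps_0$,
\[
U\ge K,\qquad \tfrac12\eps^{-1/2}\le N/U\le1/\eps,
\]
so $\kappa=O(\log(1/\eps))$. By Markov's inequality, at most $U$ links are unserved with probability at least $1/2$. If~\eqref{eq:cond} held, we would have $t\le\log N$, and the bound in~\eqref{eq:prob} would be below $1/2$. Therefore
\begin{equation}
\big(400(2w+1+\kappa)\big)^t>\frac{N}{4000\kappa U}.
\label{eq:lower}
\end{equation}
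The right side is at least $\eps^{-1/3}$. This gives both $t\ge1$ and $t=\Omega(\log(1/\eps)/\log(w+\log(1/\eps)))$. The same argument with $\eps=1/N$ proves the lower bound in (b).

For (c), take $U=\max\{K,\lceil2\log N\rceil\}$. Then~\eqref{eq:lower} follows as before, now with $\kappa U=O(\log^2N)$. Taking $t$-th roots gives the claim.

\emph{Upper bounds.} If $w\ge\lambda^3$, Lemma~\ref{lem:long} applies with $D=\lceil\sqrt w\rceil$. Otherwise we use Lemma~\ref{lem:short}. In both cases, an admissible group needs
\begin{equation}
O\big(1+\lambda/\log(w+\lambda)\big)
\label{eq:group}
\end{equation}
frames. For large $N$, the whole network is an admissible group, which proves (b). Lemma~\ref{lem:long} with $D=\lceil G^{1/t}\rceil$ proves (c).

For (a), put $M_0=\lceil\eps^{-3}\rceil$. If $M<2M_0$, treat the network as one group. It fails with probability at most $1/N\le\eps$.

Otherwise, partition the slots into groups of between $M_0$ and $2M_0$ slots. Each link abstains with probability $\eps/2$. If it does not, it draws a uniform slot and joins that slot's group. The groups run in parallel.

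Fix an optimal allocation $a^*$ that serves all links. Fix one link and condition on its joining a group of $M'$ slots. The number of other members that $a^*$ puts on a given channel is binomial with mean at most $(1-\eps/2)M'$. It reaches $M'$ with probability at most $e^{-\eps^2M'/8}\le e^{-1/(8\eps)}$. The expected size of the group is at least
\[
(1-\eps/2)(1-1/M)G\ge G-M'/4,
\]
so its size is below $G-M'/2$ with probability $e^{-\Omega(M')}$.

Except with probability $\eps/4$, the group is thus admissible and can give every member its channel under $a^*$. Its protocol then fails with probability at most $1/G\le\eps/4$. A group in which none of these failures occurs earns at least what its members earn under $a^*$. Each link abstains or belongs to a failed group with probability at most $\eps$, so $\mathbb{E}W\ge W^*-\eps N\qb$.

In both cases $\lambda=\Theta(\log(1/\eps))$, and~\eqref{eq:group} proves (a). \hfill$\blacksquare$

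\section{Consequences for Medium Access Control with Fixed Epochs}
\label{sec:fixed}
The practical protocol of~\cite{bwl} has epochs of fixed length and carries its bids from one epoch to the next. Theorem~\ref{thm:converse} limits the benefit of any such memory. Suppose that $\lceil\eta N\rceil$ links are replaced by anonymous newcomers before each epoch. For fixed $K$, $\eta$, $t$ and $w$, condition~\eqref{eq:cond} holds with $U$ a small constant multiple of $N$. With identical links, a constant fraction is then unserved with probability $1-2^{-\Omega(N)}$, even if everyone knows which blocks were vacated.

We can also optimize the length of the coordination phase.

\begin{corollary}
Fix $K$, $L$ and $0<\eta\le1$, with replacements as above. Let an epoch have $\tau\le N$ frames of equal duration, with $\tau$ sufficiently large. Its first $t$ frames carry no data, and the others use the committed allocation. Minimized over $t$ and the protocol, the worst-case loss
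\[
\frac{W^*-(1-t/\tau)\mathbb{E}W}{N\qb}
\]
is $\Theta(\psi(1/\tau,w)/\tau)$. For fixed $w$, this is $\Theta\big(\frac{\log\tau}{\tau\log\log\tau}\big)$.
\end{corollary}
\begin{IEEEproof}
For the upper bound, restart in every epoch and apply Theorem~\ref{thm:main}(a) with $\eps=1/\tau$.

For the lower bound, let all QoS values be $\qb$ and condition on the past. Take $\nu=\lceil\eta N\rceil$ and $U=\lceil N/\sqrt\tau\rceil\ge\sqrt N$. If~\eqref{eq:cond} holds, more than $U$ links are unserved with probability at least $1/2$. The loss is then at least $1/(2\sqrt\tau)$, which exceeds the claimed order. Otherwise $(400(2w+1+\kappa))^t\ge\tau^{1/3}$ with $\kappa=O(\log\tau)$. Then $t=\Omega(\psi(1/\tau,w))$, and the loss is at least $t/\tau$.
\end{IEEEproof}

The rule of one block per frame is essential to the lower bound. If a link may use two blocks, three frames with $w=O(\log^2N)$ give exact optimality with probability $1-O(1/N)$. Run the first frame of Section~\ref{sec:long} on the whole network with $D=2\lambda$. There are at most $M$ bins, and with that probability none is empty. In the second frame, bin $u$ hears the running census in slot $u-1$, adds its own, and announces the result in slot $u$. Every link now knows its global rank. In the third frame, the last bin announces the total census. With one block per frame, the same windows need $\Theta(\log N/\log\log N)$ frames.

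\section{Conclusion}
\label{sec:conclusion}
For fixed numbers of channels and QoS levels and interchangeable time slots, we determined the coordination time of a fully loaded network up to constant factors, at every window length. In this regime, the $O(N^3)$ iteration bound of~\cite{bwl} can be replaced by $O(\log N/\log\log N)$ frames. No protocol with polylogarithmic windows does better, whatever its bid resolution. The results concern coordination rather than the time needed to learn the QoS values. They are asymptotic, and their constants are too large to give useful estimates for small networks.

\appendices
\section{Proof of Lemma~\ref{lem:switch}}
\label{app:switch}
Given a partial assignment, the \emph{canonical tree} of a program evaluates its steps as follows. Find the first term of the current list that is not falsified. If there is none, or if it is already satisfied, the answer to this step is known. Otherwise query all unassigned variables of the term, in order of index, and look at the list again. We call the variables queried for one term a \emph{batch}.

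\emph{The revealing rule.} Process $j=1,\ldots,F$ in order. While the canonical tree of $f_j$ under the revealed values has depth at least $\ell$, perform a \emph{round}. Take the lexicographically first path with at least $\ell$ queries, and cut it at the end of the batch containing its $\ell$-th query. Reveal the true values of the variables on the cut path. These may differ from the values along the path.

A round reveals at least $\ell$ and fewer than $\ell+\kappa$ new bits. The rule stops and fails when it completes $h$ rounds. If it does not fail, the conclusion holds, because fixing more bits cannot increase the least depth of a decision tree.

\emph{Encoding a failure.} Let $\rho$ be the initial partial assignment. A failing outcome consists of $\rho$ and the true values of the $S$ bits revealed in the $h$ rounds. Its probability is $\Pr(\rho)2^{-S}$.

Let $\sigma$ give each of these $S$ variables the value that satisfies its literal in the term for which it was queried. The combined assignment $\rho\sigma$ has $S$ fewer hidden bits than $\rho$, so
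\begin{equation}
\Pr(\rho)2^{-S}=\Pr(\rho\sigma)\left(\frac p{1-p}\right)^S.
\label{eq:weight}
\end{equation}
We encode the outcome by $\rho\sigma$ and a \emph{record}. The record contains the nondecreasing sequence of the $h$ program indices. For each query of each round, it also contains:
\begin{itemize}
\item the step of the program at which the query occurs;
\item the position of the variable in its term;
\item whether the query ends a batch;
\item the path value and the true value of the variable.
\end{itemize}

\emph{Decoding.} Start with $\omega=\rho\sigma$ and replay the rounds. We maintain that $\omega$ consists of the current assignment of the canonical evaluation, together with $\sigma$ on the variables not yet decoded.

Suppose the record places the next batch in the current step. The terms before that batch's term are falsified by the current assignment, and hence by $\omega$. The batch's own term is satisfied by $\omega$, since $\sigma$ covers the whole batch. It is therefore the first term not falsified by $\omega$. The recorded positions identify the variables of the batch, and we overwrite them with their path values.

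Suppose instead that the next batch belongs to a later step. Then the current assignment already decides the current step. Its answer is the first term not falsified by the extension $\omega$, or none, and we pass to the next step.

At the end of a round, overwrite its variables with their true values. This restores the invariant for the next round. In the end we have identified all $S$ variables, and hence $\rho$ and the outcome. The encoding is injective.

\emph{Counting.} For a fixed record, the assignments $\rho\sigma$ are distinct, so their probabilities sum to at most one. By~\eqref{eq:weight}, the failure probability is at most the sum of $(p/(1-p))^S$ over all records.

In a round with $s\ge\ell$ queries, the step numbers are nondecreasing. They have at most $\binom{r+s}{s}\le(e(1+r/\ell))^s$ choices, and the other entries have at most $(8\kappa)^s$. One round therefore contributes at most
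\[
\sum_{s\ge\ell}\left(\frac{8e\kappa(1+r/\ell)p}{1-p}\right)^s\le\sum_{s\ge\ell}4^{-s}=\tfrac43\,4^{-\ell}.
\]
The program indices have at most $\binom{F+h}{h}\le(e(1+F/h))^h$ choices. Since $4e/3<4$, the lemma follows.

\section{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}
Give each bin two arrays of $64B$ blocks. In each of the first $b+3$ frames, every unplaced link transmits on a uniform block of the first array. It becomes placed if it is alone. Placed links keep transmitting on their blocks.

Fix $s$ unplaced links and expose their choices in one frame one at a time, after all other choices. If all $s$ fail, at least half of them land on a block that was already chosen. Each such landing has conditional probability at most $1/16$. All $s$ therefore fail with probability at most $2^s16^{-s/2}=2^{-s}$. With $s=3\lambda$, the probability that $s$ links of the bin remain unplaced is at most
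\[
(4B)^s\,2^{-s(b+3)}=2^{-s}\le G^{-3}.
\]

The remaining links repeat the procedure on the second array. An attempt now fails with conditional probability at most $3\lambda/(64B)\le2^{-b/2}$. After $\lceil6\lambda/b\rceil$ frames, a given link is unplaced with probability at most $G^{-3}$. A union bound over bins and links gives total failure probability $O(G^{-2})$.

The links of a bin now occupy distinct leaves of a binary tree with $128B$ leaves. Merge censuses and ranks up this tree as in Section~\ref{sec:long}, sending one bit per frame. Each of the $O(b)$ levels takes $O(b)$ frames. The total is $O(b^2+\lambda/b)=O(\lambda^{2/3})$.

\section{Proof of Lemma~\ref{lem:circuit}}
\label{app:circuit}
(i) Work modulo $2^{\lambda+1}$. Put $a=\lfloor\lambda^{1/4}\rfloor$ and $s=\lceil\log(a+1)\rceil$. A sum of $a$ numbers can be rewritten as a sum of $s$ numbers in constant depth and size $\lambda2^{O(a)}$. To do so, count the ones in each bit column by a truth table. Then place bit $i$ of the count for column $j$ at position $i+j$ of the $i$-th output number.

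Represent every integer as an unevaluated sum of $s$ numbers. The circuit above adds $f=\lfloor a/s\rfloor=\lambda^{\Omega(1)}$ such representations. Place the inputs at the leaves of an $f$-ary tree and compute subtree totals upward. Then compute offsets downward: the offset of a child is that of its parent plus the totals of its earlier siblings. This uses $O(J)$ adders and depth $O(\lambda/\log\lambda)$. Ordinary addition converts each result to binary in size $\lambda^{O(1)}$ and depth $O(\log^2\lambda)$.

(ii) Each link independently draws one of two teams and one wire of the circuit. A given team has no holder for a given wire with probability at most
\[
\big(1-\lambda^2/(2G)\big)^{G/2}\le e^{-\lambda^2/4}.
\]
A given bin misses a team with probability at most $2^{1-\lambda^2}$. Except with probability $O(G^{-2})$, each team covers all wires and meets all bins. Give every input, gate and output its own block.

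First, team one evaluates the circuit for team two. During $O(b)$ frames, team two transmits the input bits of its bins. The members of team one that hold a wire leaving an input listen when that bit is sent.

Next, each level of the circuit takes one frame. Holders of wires entering a gate of that level transmit on its block if their value is one. Holders of wires leaving the gate listen, and complement the result if it is a NOT gate. A wire enters a higher level than it leaves, so no link has two duties in one frame.

Finally, holders of output wires transmit their values repeatedly for $O(b)$ frames. Each member of team two listens to the outputs it needs, one per frame. The teams then exchange roles.

\end{document}
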